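\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{innercon}{Condition}
\newenvironment{con}[1]{\renewcommand\theinnercon{#1}\innercon}{\endinnercon}

\newcommand{\M}{\mathbb{M}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dM}{d_{\mathbb{M}}}
\newcommand{\me}{\mathbf{e}}
\newcommand{\mh}{\mathbf{h}}
\newcommand{\mx}{\mathbf{x}}
\newcommand{\mz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\mv}{\mathbf{v}}
\newcommand{\mA}{\mathbf{A}}
\newcommand{\mX}{\mathbf{X}}
\newcommand{\bth}{\bm{\theta}}
\newcommand{\bPhi}{\bm{\Phi}}
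\newcommand{\diam}{\operatorname{diam}}

\title{A short proof of the convergence rate for local Fr\'echet regression with toroidal predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Im and Jeon obtained convergence rates for local constant and local linear Fr\'echet regression of a metric-space-valued response on a toroidal predictor. We give a short, self-contained proof of their rate theorem and of the accompanying consistency theorem. Conditionally on the predictors, both estimators are compared directly with the regression function. The stochastic error is controlled by one elementary inequality for finite unions, which gives consistency when applied once and the rate when iterated. The proof needs no smoothed population minimizer, no limits of kernel moments and no theorem from empirical process theory. It also shows that several of the original assumptions can be dropped.
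\end{abstract}

\section{Introduction}

Distributions, networks and shapes cannot always be averaged, but distances between them can be measured. Fr\'echet regression, due to \citet{PM19}, uses only these distances: its target is the minimizer of the conditional expected squared distance to the response. The predictor may be non-Euclidean as well. Several angles or periodic times, recorded together, form a point on a torus.

Building on the spherical theory of \citet{IJP25}, \citet{IJ26a} constructed local constant and local linear estimators for toroidal predictors. Their main result, Theorem~3.2 of that paper, gives the pointwise rate of both estimators in a totally bounded response space, with general growth and entropy exponents and with no restriction on the ratios of the bandwidths. Its proof splits the error at the minimizer of a smoothed population criterion, and establishes first consistency and then a rate for each of the two parts and each of the two estimators. This takes twenty-five lemmas, which draw on nine further lemmas of \citet{IJP25} or their proofs. The tools include limits of kernel moments, perturbation bounds comparing empirical and population weights, and the bracketing maximal inequality in \citet{VW96}.

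Related rates are known in several other settings. \citet{IJ26b} treated Riemannian predictors. \citet{Im26} obtained uniform rates on products of spheres, again assuming growth around the smoothed minimizer for general responses. The earlier work closest to ours in method is \citet{Sch22}, who worked with local polynomial weights and assumed growth only around the true regression function. That analysis concerns a fixed equispaced design on an interval and quadratic growth, and relies on generic chaining. \citet{Sch26} and \citet{IK26} bounded weighted Fr\'echet means and passed to random designs by conditioning on the predictors. They need no entropy condition, but they require nonnegative weights and a curvature bound or a quadruple inequality, so their results do not contain the toroidal theorem.

Here we prove the full theorem of \citet{IJ26a} with five short lemmas, each covering both estimators. Two observations account for the saving. First, once the predictors are fixed, the weights matter only through upper bounds on a few sums. These bounds follow from one eigenvalue bound, so the population weights and the smoothed minimizer can be left out, along with all assumptions about them. Second, the expected supremum of the noise over a set exceeds the largest expected supremum over its pieces by only a small amount. Cutting sets into pieces of half the diameter therefore gives a one-line recursion, which takes the place of the maximal inequality.

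The ingredients have precedents. The direct comparison with the target and the conditioning follow the works just mentioned, and the bounds on the weights are random-design versions of those in Section~1.6 of \citet{Tsy09}. The inequality for unions is a weighted form of the inequality for Rademacher averages of \citet{MPR14}, and rests on the bounded differences method of \citet{McD89}. Iterating it is a way of carrying out the multiscale argument of \citet{Dud67} without constructing chains. Our last step is an integral form of the usual peeling argument; see Section~3.2 of \citet{VW96}. Everything that we use from these sources is proved below.

Section~\ref{sec:setting} recalls the model and the estimators, and Section~\ref{sec:theory} states the conditions and the two theorems. The Appendix contains the proofs.

\section{Problem setting and estimators}\label{sec:setting}

\subsection{Problem setting}

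The response $Y$ takes values in a totally bounded metric space $(\M,\dM)$, whose diameter $D$ is thus finite. The predictor $\mX$ takes values in $\T^d=(\mathbb{S}^1)^d\subset\R^{2d}$, and $(\mX^{(i)},Y^{(i)})$, $1\le i\le n$, are independent copies of $(\mX,Y)$. We fix a point $\mx=(\mx_1,\dots,\mx_d)\in\T^d$ and consider the target
\[
m_\oplus(\mx):=\operatorname*{argmin}_{y\in\M}M_\oplus(\mx,y),\qquad
M_\oplus(\mx,y):=\E\big[\dM^2(Y,y)\mid \mX=\mx\big].
\]
Angular coordinates centered at $\mx$ are given by
\[
\bPhi(\bth):=\big(\mx_\ell\cos\theta_\ell+\mathbf{R}\mx_\ell\sin\theta_\ell\big)_{\ell=1}^d,\qquad \bth\in\R^d,
\]
where $\mathbf{R}$ rotates the plane counterclockwise by $\pi/2$. The map $\bPhi$ is a bijection from $Q:=[-\pi,\pi)^d$ onto $\T^d$, and we define $\bth^{(i)}\in Q$ by $\mX^{(i)}=\bPhi(\bth^{(i)})$. Throughout, $\|\cdot\|$ is the Euclidean norm or the associated operator norm.

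\subsection{Local constant estimator}

Take a nonincreasing function $L:[0,\infty)\to[0,\infty)$ and positive bandwidths $\mh=(h_1,\dots,h_d)^\top$ depending on $n$. Since $\mx_\ell^\top\mX^{(i)}_\ell=\cos\theta^{(i)}_\ell$, the toroidal kernel of \citet{IJ26a} assigns to the $i$-th observation the value
\[
K_i:=K(\bth^{(i)}),\qquad\text{where}\quad K(\bth):=\prod_{\ell=1}^d L\Big(\frac{1-\cos\theta_\ell}{h_\ell^2}\Big).
\]
Both estimators have the form
\begin{equation}\label{eq:estimator}
\hat m_{\mh,s}(\mx)\in\operatorname*{argmin}_{y\in\M}\hat M_{\mh,s}(\mx,y),\qquad
\hat M_{\mh,s}(\mx,y):=\sum_{i=1}^n w_{i,s}\,\dM^2(Y^{(i)},y).
\end{equation}
The local constant estimator is the case $s=0$, with $w_{i,0}:=K_i/\sum_{j=1}^nK_j$.

\subsection{Local linear estimator}

Let $\hat\mu_0$, $\hat{\bm\mu}_1$ and $\hat{\bm\mu}_2$ be the averages over $i$ of $K_i$, $K_i\bth^{(i)}$ and $K_i\bth^{(i)}\bth^{(i)\top}$, respectively. The local linear estimator is the case $s=1$ of \eqref{eq:estimator}, with
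\begin{equation}\label{eq:llweights}
w_{i,1}:=\frac{K_i}{n\hat\sigma}\big(1-\hat{\bm\mu}_1^\top\hat{\bm\mu}_2^{-1}\bth^{(i)}\big),\qquad
\hat\sigma:=\hat\mu_0-\hat{\bm\mu}_1^\top\hat{\bm\mu}_2^{-1}\hat{\bm\mu}_1 .
\end{equation}
These weights can be negative. By Lemma~\ref{lem:weights}, both sets of weights are well defined with probability tending to one. When they are not, the estimator may be given any value.

\section{Asymptotic theory}\label{sec:theory}

\subsection{Consistency}

We keep the labels of \citet{IJ26a}. An unprimed condition is the same as theirs, and a primed condition retains only a part of theirs. We begin with the kernel and the bandwidths.

\begin{con}{L}\label{con:L}
For $k=1,2$ and every integer $j\ge0$, we have $0<\int_0^\infty L^k(r^2)r^j\,\mathrm{d}r<\infty$.
\end{con}

\begin{con}{B}\label{con:B}
As $n\to\infty$, we have $\|\mh\|\to0$ and $\nu_n:=n\prod_{\ell=1}^dh_\ell\to\infty$.
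\end{con}

The predictor is assumed to have a density $f$ with respect to the product of the arc length measures, so that $\bth^{(i)}$ has Lebesgue density $f\circ\bPhi$ on $Q$. For each $\mz\in\T^d$, the conditional law $P_{Y|\mX=\mz}$ is assumed to have a density $y\mapsto g_y(\mz)$ with respect to the law $P_Y$ of $Y$.

\begin{con}{D1}\label{con:D1}
We have $f(\mx)>0$.
\end{con}

\begin{con}{D2}\label{con:D2}
The function $f$ is bounded, and continuous at $\mx$.
\end{con}

\begin{con}{D3}\label{con:D3}
The functions $g_y$, $y\in\M$, are uniformly bounded, and equicontinuous at $\mx$.
\end{con}

The next condition identifies the target. Write $\Delta(y):=M_\oplus(\mx,y)-M_\oplus(\mx,m_\oplus(\mx))$.

\begin{con}{M1$'$}\label{con:M1}
(i) The minimizer $m_\oplus(\mx)$ exists, and almost surely the minimum in \eqref{eq:estimator} is attained whenever the weights are defined. (ii) For every $\epsilon>0$, we have $\inf\{\Delta(y):\dM(y,m_\oplus(\mx))>\epsilon\}>0$.
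\end{con}

The original condition M1 asks for more. It requires $\hat m_{\mh,s}(\mx)$ to be unique. It also requires the smoothed criterion $\tilde M_{\mh,s}$, obtained from $\hat M_{\mh,s}$ by replacing sample averages with expectations, to have a unique and well-separated minimizer $\tilde m_{\mh,s}(\mx)$. Our results apply to any choice of minimizer in \eqref{eq:estimator}, with outer probabilities if the choice is not measurable.

\begin{theorem}\label{thm:consistency}
Let $s\in\{0,1\}$. Under the conditions \ref{con:L}, \ref{con:B}, \ref{con:D1}--\ref{con:D3} and \ref{con:M1},
\[
\dM(\hat m_{\mh,s}(\mx),m_\oplus(\mx))=o_{\PP}(1).
\]
\end{theorem}

\subsection{Rate of convergence}

Smoothness of a function $g$ on $\T^d$ is expressed through its homogeneous extension to $(\R^2\setminus\{\bm 0\})^d$, namely $\bar g(\mz):=g(\mz_1/\|\mz_1\|,\dots,\mz_d/\|\mz_d\|)$.

\begin{con}{D4}\label{con:D4}
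The function $\bar f$ is twice differentiable, and $\|\nabla^2\bar f\|$ is bounded on $\T^d$.
\end{con}

\begin{con}{D5}\label{con:D5}
Each $\bar g_y$ is twice differentiable, and $g_y$, $\|\nabla\bar g_y\|$ and $\|\nabla^2\bar g_y\|$ are bounded on $\T^d$ uniformly in $y\in\M$.
\end{con}

Under \ref{con:D4}, the function $f\circ\bPhi$ is periodic and continuously differentiable, hence bounded and Lipschitz. Under \ref{con:D5}, the functions $g_y\circ\bPhi$ are uniformly Lipschitz. In particular, \ref{con:D2} and \ref{con:D3} follow from \ref{con:D4} and \ref{con:D5}, respectively.

Two exponents determine the rate. Below, $B_\M(y,\delta)$ is the open ball with center $y$ and radius $\delta$, and $N(r,S,\dM)$ is the least number of balls of radius $r$ that cover $S$.

\begin{con}{M2$'$}\label{con:M2}
For some $\eta_\oplus>0$, $C_\oplus>0$ and $\beta_\oplus>1$, we have $\Delta(y)\ge C_\oplus\dM(y,m_\oplus(\mx))^{\beta_\oplus}$ for all $y\in B_\M(m_\oplus(\mx),\eta_\oplus)$.
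\end{con}

The original condition M2 imposes the same growth also on $\tilde M_{\mh,s}$ around $\tilde m_{\mh,s}(\mx)$, uniformly over small bandwidths.

\begin{con}{M3}\label{con:M3}
For some $r_\M>0$ and $\alpha_\M\in(0,1]$, as $\delta\to0$,
\[
\sup_{y\in B_\M(m_\oplus(\mx),r_\M)}\int_0^{1/2}\sqrt{1+\log N(\delta\epsilon,B_\M(y,\delta),\dM)}\,\mathrm{d}\epsilon=O(\delta^{\alpha_\M-1}).
\]
\end{con}

\begin{theorem}\label{thm:rate}
Let $s\in\{0,1\}$. Under the conditions \ref{con:L}, \ref{con:B}, \ref{con:D1}, \ref{con:D4}, \ref{con:D5}, \ref{con:M1}, \ref{con:M2} and \ref{con:M3},
\[
\dM(\hat m_{\mh,s}(\mx),m_\oplus(\mx))
=O\Big(\|\mh\|^{\frac{2}{\beta_\oplus-1}}\Big)
+O_{\PP}\bigg(\Big(n\prod_{\ell=1}^dh_\ell\Big)^{-\frac{1}{2(\beta_\oplus-\alpha_\M)}}\bigg).
\]
For $s=1$, the condition \ref{con:D4} can be replaced by \ref{con:D2}.
\end{theorem}

Since M1 and M2 imply their primed versions, Theorems~\ref{thm:consistency} and~\ref{thm:rate} contain the theorems with the same numbers in \citet{IJ26a}. As in that paper, the first term of the rate is deterministic, and the bandwidths need not be of the same order. If $\alpha_\M=1$, $\beta_\oplus=2$ and each $h_\ell$ is of order $n^{-1/(d+4)}$, one recovers the classical rate $n^{-2/(d+4)}$.

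\appendix

\section{Proofs of Theorem~\ref{thm:consistency} and Theorem~\ref{thm:rate}}

Fix $s\in\{0,1\}$, and abbreviate $m_\oplus(\mx)$, $\hat m_{\mh,s}(\mx)$, $w_{i,s}$, $\alpha_\M$ and $\beta_\oplus$ to $m$, $\hat m$, $w_i$, $\alpha$ and $\beta$. The conditions of Theorem~\ref{thm:consistency}, which follow from those of Theorem~\ref{thm:rate}, are in force throughout, and $n$ is taken sufficiently large. The letters $c$ and $C$ denote positive nonrandom constants that depend only on the model and on $L$. The value of $C$ may change between occurrences.

Given the predictors, the responses are independent with laws $P_{Y|\mX=\mX^{(i)}}$. Let $\E_\mX$ denote integration with respect to the product of these laws. Define
\[
\phi_y(\cdot):=\dM^2(\cdot,y)-\dM^2(\cdot,m),\qquad
Z(y):=\sum_{i=1}^nw_i\big(\E_\mX\phi_y(Y^{(i)})-\phi_y(Y^{(i)})\big).
\]
Then $\phi_m=0$, $Z(m)=0$ and $\E_\mX Z(y)=0$. By the triangle inequality,
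\begin{equation}\label{eq:lip}
\sup_{\M}|\phi_y-\phi_{y'}|\le 2D\,\dM(y,y'),\qquad y,y'\in\M.
\end{equation}
Thus $Z$ is continuous on the separable space $\M$, and its supremum over any fixed set is measurable.

\subsection{Lemmas for proof of Theorem~\ref{thm:consistency}}

The first lemma contains all that we need to know about the weights.

\begin{lemma}\label{lem:weights}
There are events $E_n$, determined by the predictors, such that $\PP(E_n)\to1$ and, on $E_n$, the weights are well defined and satisfy
\begin{equation}\label{eq:weights}
\sum_iw_i=1,\qquad \sum_i|w_i|\le C,\qquad \sum_iw_i^2\le \frac{C}{\nu_n},\qquad \sum_i|w_i|\,\|\bth^{(i)}\|^2\le C\|\mh\|^2.
\end{equation}
If $s=1$ or the condition \ref{con:D4} holds, then on $E_n$ we also have
\begin{equation}\label{eq:first}
\Big\|\sum_iw_i\bth^{(i)}\Big\|\le C\big(\|\mh\|^2+\nu_n^{-1/2}\big).
\end{equation}
\end{lemma}

\begin{proof}
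For $\bth\in Q$, put $\bu:=(\theta_1/h_1,\dots,\theta_d/h_d)^\top$ and $G(\bth):=K(\bth)(1+\|\bu\|)^3$, and note that $\|\bth\|\le\|\mh\|\|\bu\|$. Since $t^2/5\le1-\cos t\le t^2/2$ on $[-\pi,\pi]$ and $L$ is nonincreasing, the condition \ref{con:L} gives
\begin{equation}\label{eq:envelope}
n\int_QG^k(\bth)\,\mathrm{d}\bth\le\nu_n\Big(\int_\R L^k(r^2/5)(1+|r|)^{3k}\,\mathrm{d}r\Big)^d\le C\nu_n,\qquad k=1,2.
\end{equation}
As $f$ is bounded, every sum $\sum_iq(\bth^{(i)})$ with $|q|\le G$ therefore has mean and variance at most $C\nu_n$.

Let $\mv:=1$ if $s=0$ and $\mv:=(1,\bu^\top)^\top$ if $s=1$. Write $\bu_i$ and $\mv_i$ for the values at $\bth^{(i)}$, and set $\mA:=\sum_iK_i\mv_i\mv_i^\top$. By \ref{con:L}, there is $a>0$ with $L(a^2)>0$. For large $n$, the box $\{\bth:\max_\ell|u_\ell|\le a\}$ lies in $Q$, and on it $K\ge L(a^2)^d$ and $f\circ\bPhi\ge f(\mx)/2$. Hence, in the positive semidefinite order,
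\[
\E\mA\succeq\nu_n\,L(a^2)^d\,\frac{f(\mx)}{2}\int_{[-a,a]^d}\mv\mv^\top\mathrm{d}\bu\succeq2c\,\nu_n\mathbf{I},
\]
because the integral is a fixed diagonal matrix with positive diagonal. The entries of $\mA$ and the sum $\sum_iG(\bth^{(i)})$ have variance at most $C\nu_n=o(\nu_n^2)$. By Chebyshev's inequality, the event
\[
E_n:=\Big\{\mA\succeq c\,\nu_n\mathbf{I},\ \ \sum_iG(\bth^{(i)})\le C\nu_n\Big\}
\]
has probability tending to one.

On $E_n$ we have $w_i=K_i\,\me_1^\top\mA^{-1}\mv_i$, where $\me_1$ is the first coordinate vector. For $s=0$ this is the definition. For $s=1$, positive definiteness of $\mA$ implies that of $\hat{\bm\mu}_2$ and of the Schur complement $\hat\sigma$, and the first row of $\mA^{-1}$ is $(n\hat\sigma)^{-1}\big(1,-\hat{\bm\mu}_1^\top\hat{\bm\mu}_2^{-1}\operatorname{diag}(\mh)\big)$, in agreement with \eqref{eq:llweights}. Consequently,
\[
\sum_iw_i\mv_i=\me_1,\qquad |w_i|\le(c\,\nu_n)^{-1}K_i(1+\|\bu_i\|).
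\]
The identity gives $\sum_iw_i=1$. The inequality and $K_i\le L(0)^d$ show that each of $|w_i|$, $\nu_nw_i^2$ and $|w_i|\|\bth^{(i)}\|^2/\|\mh\|^2$ is at most $CG(\bth^{(i)})/\nu_n$. Summing over $i$ proves \eqref{eq:weights}.

If $s=1$, the identity also gives $\sum_iw_i\bth^{(i)}=\bm0$, and hence \eqref{eq:first}. Suppose that $s=0$ and \ref{con:D4} holds, and let $\mathbf{T}:=\sum_iK_i\bth^{(i)}$. Since $K$ is even and $f\circ\bPhi$ is Lipschitz, \eqref{eq:envelope} yields
\[
\|\E\mathbf{T}\|=n\Big\|\int_QK(\bth)\,\bth\,\big(f(\bPhi(\bth))-f(\mx)\big)\,\mathrm{d}\bth\Big\|\le C\nu_n\|\mh\|^2 .
\]
Each coordinate of $\mathbf{T}$ has variance at most $C\nu_n\|\mh\|^2=o(\nu_n)$. So $\|\mathbf{T}\|\le C\nu_n\|\mh\|^2+\nu_n^{1/2}$ with probability tending to one, and we add this requirement to $E_n$. Dividing by $\sum_iK_i\ge c\,\nu_n$ gives \eqref{eq:first}.
\end{proof}

We measure the bias by the nonrandom number
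\[
b_n:=\sup_{E_n}\ \sup_{y\in\M}\Big|\sum_iw_i\big(g_y(\mX^{(i)})-g_y(\mx)\big)\Big|,
\]
where the outer supremum runs over all values of the predictors for which $E_n$ occurs.

\begin{lemma}\label{lem:basic}
We have $b_n\to0$ and, almost surely on $E_n$,
\begin{equation}\label{eq:basic}
\Delta(\hat m)\le2Db_n\,\dM(\hat m,m)+Z(\hat m).
\end{equation}
\end{lemma}

\begin{proof}
By the definitions and $\sum_iw_i=1$, for every $y\in\M$,
\[
\Delta(y)=\sum_iw_i\phi_y(Y^{(i)})+Z(y)-\int_\M\phi_y(y')\sum_iw_i\big(g_{y'}(\mX^{(i)})-g_{y'}(\mx)\big)\,\mathrm{d}P_Y(y').
\]
At $y=\hat m$, the first sum is nonpositive by \eqref{eq:estimator}, and the integral is at most $2Db_n\dM(\hat m,m)$ in absolute value by \eqref{eq:lip}. This is \eqref{eq:basic}. Given $\epsilon>0$, the condition \ref{con:D3} provides $C_\epsilon$ such that $|g_y(\bPhi(\bth))-g_y(\mx)|\le\epsilon+C_\epsilon\|\bth\|^2$ for all $y$ and $\bth$. Then $b_n\le C(\epsilon+C_\epsilon\|\mh\|^2)$ by \eqref{eq:weights}, so $b_n\to0$.
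\end{proof}

We measure the noise on a nonempty set $S\subset\M$ by $\Gamma(S):=\E_\mX\sup_{y\in S}Z(y)$.

\begin{lemma}\label{lem:union}
On $E_n$, for any nonempty sets $S_1,\dots,S_J\subset\M$ with union $S$,
\begin{align}
\Gamma(S)&\le C\diam(S),\label{eq:small}\\
\Gamma(S)&\le\max_{j\le J}\Gamma(S_j)+C\nu_n^{-1/2}\diam(S)\sqrt{\log J}.\label{eq:union}
\end{align}
\end{lemma}

\begin{proof}
Fix the predictors and a point $y_0\in S$, and put $\xi_j:=\sup_{y\in S_j}(Z(y)-Z(y_0))$. Since $Z(y_0)$ is centered, $\E_\mX\xi_j=\Gamma(S_j)$ and $\E_\mX\max_j\xi_j=\Gamma(S)$. Let $c_i:=4D|w_i|\diam(S)$. By \eqref{eq:lip}, $|\xi_j|\le\sum_ic_i$, so \eqref{eq:small} follows from \eqref{eq:weights}.

Again by \eqref{eq:lip}, changing $Y^{(i)}$ alone changes $\xi_j$ by at most $c_i$. Revealing the independent responses one at a time thus writes $\xi_j-\Gamma(S_j)$ as a sum of martingale differences, of which the $i$-th lies in $[-c_i,c_i]$. By convexity, its conditional moment generating function at $\lambda>0$ is at most $\cosh(\lambda c_i)\le e^{\lambda^2c_i^2/2}$. Hence $\E_\mX e^{\lambda\xi_j}\le e^{\lambda\Gamma(S_j)+\lambda^2\tau^2/2}$, where $\tau^2:=\sum_ic_i^2$. Jensen's inequality now gives
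\[
\Gamma(S)\le\frac1\lambda\log\sum_{j=1}^J\E_\mX e^{\lambda\xi_j}\le\max_{j\le J}\Gamma(S_j)+\frac{\log J}{\lambda}+\frac{\lambda\tau^2}{2}.
\]
The infimum over $\lambda>0$ of the sum of the last two terms is $\tau\sqrt{2\log J}$, and $\tau\le C\nu_n^{-1/2}\diam(S)$ by \eqref{eq:weights}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:consistency}}

For each $\epsilon>0$, the space $\M$ is the union of a finite number $J_\epsilon$ of nonempty sets of diameter at most $\epsilon$. By \eqref{eq:union}, followed by \eqref{eq:small} for each of these sets,
\[
\Gamma(\M)\le C\epsilon+C\nu_n^{-1/2}\sqrt{\log J_\epsilon}\qquad\text{on }E_n.
\]
Since $\sup_\M Z\ge Z(m)=0$ and $\epsilon$ is arbitrary, Markov's inequality shows that $\sup_\M Z=o_\PP(1)$. Lemma~\ref{lem:basic} then gives $\Delta(\hat m)=o_\PP(1)$, and the condition \ref{con:M1}(ii) gives $\dM(\hat m,m)=o_\PP(1)$.\qed

\subsection{Lemmas for proof of Theorem~\ref{thm:rate}}

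From here on, we assume the conditions of Theorem~\ref{thm:rate}. The next two lemmas quantify the two terms in \eqref{eq:basic}.

\begin{lemma}\label{lem:bias}
We have $b_n\le C(\|\mh\|^2+\nu_n^{-1/2})$.
\end{lemma}

\begin{proof}
The curve $t\mapsto\bPhi(t\bth)$ stays in $\T^d$, has speed $\|\bth\|$, and has acceleration of norm at most $\|\bth\|^2$. By the chain rule and \ref{con:D5}, the second derivative of $t\mapsto\bar g_y(\bPhi(t\bth))$ is bounded by $C\|\bth\|^2$, and $\mathbf{a}_y:=\nabla(\bar g_y\circ\bPhi)(\bm0)$ satisfies $\|\mathbf{a}_y\|\le C$. Taylor's theorem gives
\[
|g_y(\bPhi(\bth))-g_y(\mx)-\mathbf{a}_y^\top\bth|\le C\|\bth\|^2,\qquad y\in\M,\ \bth\in Q.
\]
The sum in the definition of $b_n$ is therefore at most $C\|\sum_iw_i\bth^{(i)}\|+C\sum_i|w_i|\|\bth^{(i)}\|^2$ in absolute value. Apply \eqref{eq:first} and \eqref{eq:weights}.
\end{proof}

\begin{lemma}\label{lem:modulus}
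There is a constant $\eta\in(0,\eta_\oplus]$ such that, on $E_n$, every nonempty $S\subset B_\M(m,\eta)$ satisfies
\[
\Gamma(S)\le C\nu_n^{-1/2}\diam(S)^\alpha .
\]
\end{lemma}

\begin{proof}
The integrand in \ref{con:M3} is nonincreasing in $\epsilon$, so its value at $\epsilon=1/8$ is at most eight times the integral. Using this with radius $2\delta$, we find $\eta\in(0,\min\{r_\M,\eta_\oplus\}]$ such that
\[
\sqrt{\log N(\delta/4,B_\M(y,2\delta),\dM)}\le C\delta^{\alpha-1},\qquad y\in B_\M(m,\eta),\ 0<\delta\le2\eta .
\]
For $0<\delta\le 2\eta$, let $\gamma(\delta)$ be the supremum of $\Gamma(S)$ over the nonempty sets $S\subset B_\M(m,\eta)$ of diameter at most $\delta$. Such a set lies in $B_\M(y,2\delta)$ for any $y\in S$. It is thus a union of $J$ nonempty subsets of diameter at most $\delta/2$, with $\sqrt{\log J}\le C\delta^{\alpha-1}$. By \eqref{eq:union},
\[
\gamma(\delta)\le\gamma(\delta/2)+C\nu_n^{-1/2}\delta^\alpha .
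\]
Iterating $k$ times and then using \eqref{eq:small}, we obtain
\[
\gamma(\delta)\le C2^{-k}\delta+C\nu_n^{-1/2}\delta^\alpha\sum_{j=0}^{k-1}2^{-j\alpha}.
\]
Since $\alpha>0$, letting $k\to\infty$ proves the lemma for sets of positive diameter. For a single point, $\Gamma(S)=0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Put $\hat\delta:=\dM(\hat m,m)$ and $r_n:=\nu_n^{-1/(2(\beta-\alpha))}$. Since $\alpha\le1<\beta$, we have $\nu_n^{-1/(2(\beta-1))}\le r_n$ as soon as $\nu_n\ge1$. By Lemma~\ref{lem:bias}, there is thus a constant $C_1>0$ with
\[
(4Db_n/C_\oplus)^{1/(\beta-1)}\le C_1\|\mh\|^{2/(\beta-1)}+C_1r_n .
\]
Fix $t\ge C_1$, and set $r:=C_1\|\mh\|^{2/(\beta-1)}+tr_n$, so that $2Db_n\le C_\oplus r^{\beta-1}/2$. The random function
\[
\psi(\delta):=\sup\{Z(y):y\in B_\M(m,\eta),\ \dM(y,m)\le\delta\},\qquad\delta>0,
\]
is nonnegative and nondecreasing. By Lemma~\ref{lem:modulus}, $\E_\mX\psi(\delta)\le C\nu_n^{-1/2}\delta^\alpha$ on $E_n$ for all $\delta>0$.

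On the event $E_n\cap\{r<\hat\delta<\eta\}$, the condition \ref{con:M2} and \eqref{eq:basic} give $C_\oplus\hat\delta^\beta\le C_\oplus\hat\delta^\beta/2+\psi(\hat\delta)$. Therefore, on this event,
\[
\frac{C_\oplus}{2}\le\frac{\psi(\hat\delta)}{\hat\delta^{\beta}}
=\beta\int_{\hat\delta}^\infty\frac{\psi(\hat\delta)}{\delta^{\beta+1}}\,\mathrm{d}\delta
\le\beta\int_r^\infty\frac{\psi(\delta)}{\delta^{\beta+1}}\,\mathrm{d}\delta .
\]
The last integral does not involve the estimator. Markov's inequality and Tonelli's theorem yield
\[
\PP\big(E_n\cap\{r<\hat\delta<\eta\}\big)\le C\nu_n^{-1/2}\int_r^\infty\delta^{\alpha-\beta-1}\,\mathrm{d}\delta
\le C\nu_n^{-1/2}(tr_n)^{\alpha-\beta}=Ct^{\alpha-\beta}.
\]
Moreover, $\PP(E_n)\to1$ by Lemma~\ref{lem:weights}, and $\PP(\hat\delta\ge\eta)\to0$ by Theorem~\ref{thm:consistency}. Hence
\[
\limsup_{n\to\infty}\PP\big(\hat\delta>C_1\|\mh\|^{2/(\beta-1)}+tr_n\big)\le Ct^{\alpha-\beta},\qquad t\ge C_1 .
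\]
The right-hand side tends to zero as $t\to\infty$. So the positive part of $\hat\delta-C_1\|\mh\|^{2/(\beta-1)}$ is $O_\PP(r_n)$, which is the asserted rate. Apart from implying \ref{con:D2}, the condition \ref{con:D4} was used only to prove \eqref{eq:first} for $s=0$. This gives the last assertion of the theorem.\qed

\end{document}
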